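# A K-armed bandit can require K gamblers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given several betting algorithms, can we build one that gets rich whenever one of them does? With one slot machine, and algorithms that always produce a next bet, we can simply divide our bankroll among them. With several machines the algorithms also disagree about which arm to pull. For every $K\ge2$, we give $K$ computable strategies for the $K$-armed bandit that no $K-1$ computable strategies can replace. Given any $K-1$ challengers, there are outcomes on which the wealth of one of our strategies tends to infinity while every challenger's wealth stays bounded. The challengers may even bet on future outcomes in any order. If they randomize, then they all fail with positive probability. It follows that no finite set of strategies is universal for Kolmogorov–Loveland randomness, and that each additional gambler adds power. In contrast, two gamblers suffice for every $K$ if at least two machines are individually not Martin-Löf random. These results concern unbounded wealth on arbitrary outcome sequences, not growth rates.

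## 1 Introduction

Suppose that we face $K$ slot machines that pay even money. On each turn we choose a machine and stake a fraction of our wealth for or against it. Ehlert [2017] studies this game when each machine has a fixed, unknown probability of winning. His Kelly-UCB algorithm chooses the arm with confidence bounds, and it estimates the Kelly bet [Kelly, 1956] with the Krichevsky–Trofimov estimator.

That estimator works because it averages the wealth of many simple strategies. On one machine, averaging needs no statistical assumptions. If we divide our bankroll among $N$ strategies, then our log-wealth is always within $\log N$ of the best of them. We ask whether anything can take the place of averaging when the strategies also choose arms.

We make the goal as easy as we can. Say that a strategy *wins* if its wealth is unbounded. We only want to win whenever one of the given strategies wins, and we may hire a team of gamblers who play separately on the same outcomes. Our main result, Theorem 3.1, is that computable gamblers cannot do even this with a smaller team. There are $K$ strategies, one for each machine, that no $K-1$ strategies can replace.

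The theorem holds against challengers who may inspect the outcomes in any order. These are the nonmonotonic strategies of Muchnik et al. [1998], and a sequence on which none of them wins is called *Kolmogorov–Loveland (KL) random*. Merkle et al. [2006] showed that two such strategies cannot always be replaced by one. There were reasons to think that two might always be enough. The same authors gave a pair that wins whenever both halves of a fixed computable split of the sequence fail to be Martin-Löf random. Petrović [2012] found a pair, allowed more general bets, that wins on *every* sequence that is not Martin-Löf random. Whether two nonmonotonic strategies can do that was a long-standing question [Miller and Nies, 2006, Petrović, 2022].

Liu and Meng [2026] recently constructed a KL-random sequence that is not Martin-Löf random. Their sequence defeats all strategies, so it does not tell us whether a finite team can win wherever winning is possible. We show that no finite team can, and that the hierarchy of team sizes is strict at every level. To our knowledge, only the step from one gambler to two was known.

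Our proof is self-contained, but its tools have a history. Counting wins modulo an integer, and passing to positions that an opponent has already read, come from the finite betting game of Petrović [2024]. Liu and Meng [2026] introduced the approach of building a measure on nonrandom sequences under which nonmonotonic strategies stay bounded. We claim no priority for that approach or for the selection of positions that it requires. Kjos-Hanssen [2026] combines their construction with the splitting theorem of Merkle et al. to study changes of base. The new ingredients here are the team of $K$ strategies and an argument that hides the nonrandomness from every challenger who could profit from it, while showing it to one team member.

Section 2 defines the game and reviews how strategies are combined on one machine. Section 3 describes our team, which we call Kelly-Hold, and proves that it cannot be replaced. Section 4 shows that two gamblers suffice when at least two machines are nonrandom on their own.

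## 2 Combining strategies for a single-armed bandit

### 2.1 Betting on arbitrary outcomes

Let $X_{j,n}\in\{-1,1\}$ be the outcome of the $n$th pull of machine $j$. The array $X$ is fixed in advance. We call $(j,n)$ a *position* and $n$ its *depth*.

A *strategy* is a computable rule that acts at ticks $t=1,2,\dots$ based on what it has seen. It either passes, or it chooses an unread position $(j,n)$ and a rational stake $f\in[-1,1]$. In the second case it reads the outcome, and its wealth becomes

$$W_t=W_{t-1}(1+fX_{j,n}),\qquad W_0=1. \tag{2.1}$$

It wins on $X$ if $\sup_tW_t=\infty$. Programs that may fail to halt are included, because they can pass while they compute. So these are the partial computable nonmonotonic strategies. A *bandit strategy* is a strategy that never passes and reads each machine in order of depth.

To model randomized gamblers [Bienvenu et al., 2021], we add a machine $0$ whose outcomes are independent fair coins. A randomized strategy is a strategy that may also read machine $0$.

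A *view* is an assignment of outcomes to finitely many positions. We identify it with the event that $X$ agrees with it. The views that a strategy can have after $t$ ticks form a finite partition of the arrays.

Let $\mathbb P$ be the measure under which all outcomes are independent and fair. A *finite event* is an event given together with a finite set of positions that determines it, called its *support*. Probabilities of finite events are rational and can be computed exactly.

### 2.2 Dividing the bankroll

The following two facts are standard [Downey and Hirschfeldt, 2010].

**Lemma 2.1.** *Fix a computable rule for choosing positions. Let $W$ be a computable, nonnegative, rational function of the history. Suppose that $W$ starts at $1$, is unchanged by a pass, and before each read equals the average of its two possible next values $W^+$ and $W^-$. Then $W$ is the wealth of a strategy that uses this rule.*

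*Proof.* Make the Kelly bet $f=2\hat p-1$ with $\hat p=W^+/(2W)$. If $W=0$, take $f=0$. ☐

When $K=1$, all bandit strategies choose the same positions. The average of $N$ of their wealths is therefore the wealth of one bandit strategy, which wins whenever one of them does.

The lemma also lets us keep several accounts. A *ticket* of price $w$ on a finite event $H$, bought at view $\Gamma$, is an account worth

$$w\,\frac{\mathbb P(H\mid\Gamma')}{\mathbb P(H\mid\Gamma)} \tag{2.2}$$

at each later view $\Gamma'$. If the denominator is zero, we keep the money instead. If $X\in H$ and we read the whole support, then the ticket is worth $w/\mathbb P(H\mid\Gamma)$ from then on.

**Lemma 2.2.** *For every strategy with wealth $W$, there is one that reads the same positions and whose wealth tends to infinity whenever $\sup_tW_t=\infty$.*

*Proof.* Let $\sigma_a$ be the first tick with $W_t\ge4^a$, and apply Lemma 2.1 to $\sum_{a\ge1}2^{-a}W_{\min(t,\sigma_a)}$. Only finitely many terms have stopped by any tick, so the sum is rational and computable. It is at least $2^a$ from tick $\sigma_a$ on. ☐

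## 3 Kelly-Hold strategies for a multi-armed bandit

From now on $K\ge2$. Kelly-Hold$(i)$ leaves machine $i$ untouched and watches the others. Whenever they do something very unlikely, it goes back and plays machine $i$.

### 3.1 Description of the Kelly-Hold strategies

We first list the unlikely events. Run program $p$ on input $n$ for all $1\le p\le n$ in parallel. Whenever a run outputs a finite event on machines $1,\dots,K$ with probability at most $16^{-n}$, append that event to the list with weight $4^{-n}$. This gives a computable infinite list $H_1,H_2,\dots$ with weights $w_1,w_2,\dots$ such that

$$\sum_r\mathbb P(H_r)\le\sum_rw_r\le\sum_{n\ge1}n4^{-n}<1. \tag{3.1}$$

**Algorithm 1** Kelly-Hold$(i)$

> **Require:** initial wealth $1$, all indices $r$ unmarked
>
> **for** $s=1,2,\dots$ **do**
>
> 1. Buy a ticket of price $w_s$ on $H_s$.
> 2. Pull every machine other than $i$ once.
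> 3. Mark each unmarked $r\le s$ such that the support of $H_r$ avoids machine $i$, the support has depth at most $s$, and $X\in H_r$.
> 4. If an index was just marked, pull machine $i$ until it has been pulled $s$ times in total.
>
> **end for**

The stake on each pull is given by Lemma 2.1, applied to the unspent money plus the value of the tickets. This is a bandit strategy. By (3.1) and the Borel–Cantelli lemma, it pulls machine $i$ only finitely often, $\mathbb P$-almost surely.

### 3.2 Analysis of the Kelly-Hold strategies

**Theorem 3.1.** *Let $K\ge2$. For any $K-1$ strategies, there are an array $X$ and a machine $i$ such that the wealth of Kelly-Hold$(i)$ tends to infinity on $X$ and none of the $K-1$ strategies wins on $X$. If those strategies are randomized, then $X$ can be chosen so that, with positive probability over their coins, none of them wins.*

**Corollary 3.1.** *For every $k\ge1$, there is a set of binary sequences that is covered by the winning sets of $k+1$ total computable nonmonotonic strategies, but not by those of any $k$ partial computable ones. In particular, every finite set of strategies fails on some sequence that is not KL-random.*

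*Proof.* Split the places of a binary sequence into $K=k+1$ machines by their residues modulo $K$. Take the union of the winning sets of the $K$ Kelly-Hold strategies. ☐

The proof of the theorem needs two lemmas. For a finite set $S$ of positions, let $H(S,b,c)$ be the event that the number of outcomes $+1$ on $S$ is congruent to $c$ modulo $b$. The first lemma says that a gambler learns almost nothing about this event while many positions of $S$ are unread.

**Lemma 3.1.** *Let $b\ge2$ and $H=H(S,b,c)$. If a view $\Gamma$ leaves at least $b^3$ positions of $S$ unassigned, then*

$$0<\mathbb P(H)\le\frac2b,\qquad \frac{\mathbb P(H\mid\Gamma)}{\mathbb P(H)}\le1+2^{-b}. \tag{3.2}$$

*Proof.* Suppose that $u\ge b^3$ positions are unassigned. Fourier inversion modulo $b$ gives

$$\bigl|b\,\mathbb P(H\mid\Gamma)-1\bigr|\le\sum_{y=1}^{b-1}|\cos(\pi y/b)|^u\le be^{-4u/b^2}\le e^{-3b}.$$

The same bound holds for the empty view. Finally, $(1+e^{-3b})/(1-e^{-3b})\le1+2^{-b}$. ☐

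For a strategy $e$ and $t\le\infty$, let $u_e(S,t)$ be the number of positions of $S$ that $e$ has not read after $t$ ticks. Let $\mathcal F^e$ be the $\sigma$-field generated by all the views of $e$.

The second lemma finds sets that each strategy either reads completely by a known deadline or never comes close to finishing. Which case occurs is described by one event that does not depend on the desired accuracy.

**Lemma 3.2.** *Fix finitely many strategies $e$ and a machine $j$. There are events $Q_e^j\in\mathcal F^e$ with the following property. For every $\epsilon>0$, there is a computable sequence $(Z_m^j,\theta_m^j)_{m\ge1}$ such that $Z_m^j$ is a finite set of more than $m$ positions on machine $j$, all of depth at least $m$, and for all $m$ and $e$,*

$$\mathbb P\bigl(Q_e^j\cap\{u_e(Z_m^j,\theta_m^j)>0\}\bigr)\le\epsilon, \tag{3.3}$$

$$\mathbb P\bigl((Q_e^j)^c\cap\{u_e(Z_m^j,\infty)\le m\}\bigr)\le\epsilon. \tag{3.4}$$

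The program for this sequence need not be computable from $\epsilon$. We prove the lemma after the theorem.

*Proof of Theorem 3.1.* Treat the challengers $e=1,\dots,K-1$ as deterministic strategies on machines $0,\dots,K$. By Lemma 2.2, we may assume that a challenger who wins has wealth tending to infinity. So it is enough to show that $\liminf_tW_t^e<\infty$.

**Step 1: choosing the machine.** Apply Lemma 3.2 to each machine $j=1,\dots,K$, and let $Q_e=\bigcap_jQ_e^j$. Choose a largest set $J$ of challengers, possibly empty, such that $\bigcap_{e\in J}Q_e^c$ has positive probability. We can then choose a machine $j(e)$ for each $e\in J$ so that

$$A=\bigcap_{e\in J}A_e,\qquad A_e=\bigl(Q_e^{j(e)}\bigr)^c,$$

has positive probability. Since $J$ is largest,

$$\mathbb P(A\setminus Q_e)=0\qquad\text{for all }e\notin J. \tag{3.5}$$

There are at most $K-1$ machines $j(e)$. Fix a machine $i\in\{1,\dots,K\}$ that is none of them.

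By Lévy's zero-one law, some view $G_0$ satisfies

$$\mathbb P(A\mid G_0)\ge1-\frac1{10K}. \tag{3.6}$$

Let $S_0$ be its support. Change each challenger so that it stakes nothing on $S_0$. This does not change what it reads, and the new wealth is at least $2^{-|S_0|}$ times the old wealth. It is therefore enough to bound the lower limit of the new wealth, which we again call $W^e$.

**Step 2: rigging the machines.** We construct finite events $G_1,G_2,\dots$ whose supports $S_1,S_2,\dots$ are disjoint from each other and from $S_0$. Kelly-Hold$(i)$ will hold valuable tickets on the odd-numbered events. The even-numbered events will send it back to machine $i$ to collect.

Write $\nu_l=\mathbb P(\,\cdot\mid G_0\cap\dots\cap G_l)$. We also construct deadlines $t_l$ and depths $d_l$. Start with $t_0=0$, and let $d_0\ge 0$ bound the depths in $S_0$.

At stage $l\ge1$, let

$$M=\begin{cases}\{1,\dots,K\}&l\text{ odd},\\ \{1,\dots,K\}\setminus\{i\}&l\text{ even},\end{cases}\qquad \epsilon_l=\frac{2^{-l}\,\mathbb P(G_0\cap\dots\cap G_{l-1})}{10K^3}. \tag{3.7}$$

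An event with $\mathbb P$-probability at most $\epsilon_l$ has probability at most $2^{-l}/(10K^3)$ under both $\nu_0$ and $\nu_{l-1}$.

Take the sequences of Lemma 3.2 with $\epsilon=\epsilon_l$. For each $e\in J$, choose an event $A_{e,l}$ that is determined by the view of $e$ at some fixed tick and satisfies $\mathbb P(A_e\triangle A_{e,l})\le\epsilon_l$. This is possible because $A_e\in\mathcal F^e$.

For each $n>d_{l-1}$, form a candidate for stage $l$ as follows. Let $b=2\cdot16^n$ and $m=b^3$, and define

$$S_l=\bigcup_{j\in M}Z_m^j,\qquad t_l=\max\Bigl(t_{l-1}+1,\ \max_{j\in M}\theta_m^j\Bigr),$$

$$D_l=\bigcap_{e\in J}A_{e,l}\ \cap\ \bigcup_{e\notin J}\{u_e(S_l,t_l)>0\},\qquad E_l^e=\bigcap_{h=1}^l\{u_e(S_h,t_h)=0\},$$

$$V_l=\sum_{e\notin J}W_{t_l}^e\mathbf 1(E_l^e)+10K\sum_{h=1}^l\mathbf 1(D_h). \tag{3.8}$$

All positions of $S_l$ are deeper than $d_{l-1}$. The $b$ events $H(S_l,b,c)$ partition the arrays, and each has positive $\nu_{l-1}$-probability. Let $G_l$ be the first of them that minimizes the conditional expectation of $V_l$ under $\nu_{l-1}$. Then

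$$\mathbb E_{\nu_l}V_l\le\mathbb E_{\nu_{l-1}}V_l. \tag{3.9}$$

Apart from $n$, the candidate depends only on finitely many fixed programs and finite objects. So one program computes $G_l$ from $n$. By Lemma 3.1, $\mathbb P(G_l)\le16^{-n}$. Hence for all large $n$ the candidate appears in the list of Section 3.1, with support $S_l$ and weight $4^{-n}$. Fix such an $n$, large enough that also

$$\mathbb P\bigl(\text{Kelly-Hold}(i)\text{ pulls machine }i\text{ at least }m\text{ times}\bigr)\le\epsilon_l. \tag{3.10}$$

Keep this candidate, write $n_l,b_l,m_l$ for its parameters, and let $r_l$ be its index in the list. Choose $d_l$ larger than $n_l$, $r_l$, the depths in $S_l$, and the depths of the finitely many positions on which $V_l$ depends. This completes stage $l$.

Every $j(e)$ belongs to $M$ at every stage. Therefore (3.4) gives

$$\mathbb P\bigl(A_e\cap\{u_e(S_l,\infty)\le m_l\}\bigr)\le\epsilon_l\qquad\text{for }e\in J. \tag{3.11}$$

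From (3.3), (3.5) and the choice of $A_{e,l}$, we get

$$\mathbb P(D_l)\le|J|\epsilon_l+(K-1-|J|)K\epsilon_l\le K^2\epsilon_l. \tag{3.12}$$

Let $\nu$ be the product measure that is uniform on $G_l$ over each $S_l$, for $l\ge0$, and fair on all other positions. It agrees with $\nu_l$ on positions of depth at most $d_l$. Since the supports are disjoint, every view $\Gamma$ satisfies

$$\nu_l(\Gamma)=\nu_{l-1}(\Gamma)\,\frac{\mathbb P(G_l\mid\Gamma)}{\mathbb P(G_l)}. \tag{3.13}$$

The $b_l$ are distinct and at least $32$, so $\prod_l(1+2^{-b_l})\le2$. Thus Lemma 3.1 gives

$$\nu(\Gamma)\le2\nu_0(\Gamma) \tag{3.14}$$

whenever $\Gamma$ leaves at least $m_l$ positions of $S_l$ unassigned for every $l\ge1$.

**Step 3: the challengers in $J$.** Fix $e\in J$. Let $\tau_e$ be the first tick $t$ such that, for some $l\ge 1$, either $u_e(S_l,t)\le m_l$, or the tick that determines $A_{e,l}$ has been reached and $X\notin A_{e,l}$. By (3.6), (3.7) and (3.11),

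$$\nu_0(\tau_e<\infty)\le\frac1{10K}+2\sum_{l\ge1}\frac{2^{-l}}{10K^3}\le\frac2{10K}.$$

We have $|S_l|>m_l$, and at most one position is read per tick. So (3.14) applies to every view of $e$ up to and including tick $\tau_e$. Summing over the disjoint views at tick $\tau_e$ gives

$$\nu(\tau_e<\infty)\le\frac4{10K}. \tag{3.15}$$

Also, $W^e$ is a $\nu_0$-martingale, because it stakes nothing on $S_0$. Another use of (3.14) gives

$$\mathbb E_\nu\bigl[W_t^e\mathbf 1(\tau_e>t)\bigr]\le2\,\mathbb E_{\nu_0}W_t^e=2.$$

By Fatou's lemma, $\liminf_tW_t^e<\infty$ holds $\nu$-almost surely on $\{\tau_e=\infty\}$.

**Step 4: the challengers outside $J$.** Fix $e\notin J$. The event $E_{l-1}^e$ is determined by the view of $e$ at tick $t_{l-1}$. On that event, $e$ has already read $S_1,\dots,S_{l-1}$. So under $\nu_{l-1}$, every later position that it reads either has a fair outcome or lies in $S_0$ and carries no stake. Hence

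$$\mathbb E_{\nu_{l-1}}\bigl[W_{t_l}^e\mathbf 1(E_l^e)\bigr]\le\mathbb E_{\nu_{l-1}}\bigl[W_{t_l}^e\mathbf 1(E_{l-1}^e)\bigr]=\mathbb E_{\nu_{l-1}}\bigl[W_{t_{l-1}}^e\mathbf 1(E_{l-1}^e)\bigr].$$

By (3.12), $10K\nu_{l-1}(D_l)\le2^{-l}$. Combining these facts with (3.9) leads to

$$\mathbb E_{\nu_l}V_l\le\mathbb E_{\nu_{l-1}}V_{l-1}+2^{-l}.$$

Here $V_0=K-1-|J|$. Since $V_l$ depends only on positions of depth at most $d_l$,

$$\mathbb E_\nu V_l=\mathbb E_{\nu_l}V_l\le K\qquad\text{for all }l. \tag{3.16}$$

It follows that $\nu(\bigcup_lD_l)\le1/10$. Fatou's lemma also gives $\liminf_lV_l<\infty$, $\nu$-almost surely.

Consider the event that no $D_l$ occurs and $\tau_e=\infty$ for all $e\in J$. By (3.15), it has $\nu$-probability at least $1/2$. On this event every $A_{e,l}$ occurs, so the absence of all the $D_l$ forces $E_l^e$ for every $l$ and every $e\notin J$. Then $W_{t_l}^e\le V_l$ for these challengers. Together with Step 3, this proves

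$$\nu(\text{no challenger wins})\ge\tfrac12. \tag{3.17}$$

**Step 5: Kelly-Hold$(i)$ wins.** Under $\nu$, all the events $G_l$ occur almost surely. For even $l$, the support of $G_l=H_{r_l}$ avoids machine $i$, so the index $r_l$ is eventually marked. These indices are distinct. Therefore Kelly-Hold$(i)$ eventually reads every position on machines $1,\dots,K$.

For odd $l$, let $T_l$ be the event that it pulls machine $i$ at least $m_l$ times before it buys ticket $r_l$. This event depends only on depths below $r_l$, so $\nu(T_l)=\nu_l(T_l)$.

Partition $T_l$ according to the view just after the $m_l$th pull of machine $i$. The set $S_l$ has more than $m_l$ positions on machine $i$, all of depth at least $m_l$, and such a view assigns at most one of them. Lemma 3.1, (3.13) and (3.10) give

$$\nu(T_l)\le2\nu_{l-1}(T_l)\le2^{-l}.$$

So $\nu$-almost surely only finitely many $T_l$ occur.

If $T_l$ does not occur, then ticket $r_l$ is bought at a view $\Gamma$ with $\mathbb P(G_l\mid\Gamma)\le2\cdot16^{-n_l}$, again by Lemma 3.1. Its price is $4^{-n_l}$, so its final value is at least $4^{n_l}/2$. Since $n_l\to\infty$, the wealth of Kelly-Hold$(i)$ tends to infinity $\nu$-almost surely.

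Finally, $\nu$ is the product of a measure on machines $1,\dots,K$ and a measure on machine $0$. The latter is the fair measure conditioned on finitely many coins. By (3.17) and Fubini's theorem, there is an array $X$ on which the wealth of Kelly-Hold$(i)$ tends to infinity and all challengers fail for a set of coins of positive fair measure. Deterministic challengers ignore the coins, so they fail on $X$. ☐

*Proof of Lemma 3.2.* A *block* $B$ is a nonempty finite family of disjoint, nonempty, finite sets of positions on machine $j$. We call these sets *bundles*. Let $u_e(B,t)$ count the bundles that $e$ has not completely read after $t$ ticks, and define

$$\rho(B,t)=\sum_e\mathbb P\bigl(u_e(B,t)=0\bigr).$$

A *stream* $\mathbf B=(B_n)$ is a computable sequence of blocks whose sizes $|B_n|$ and least depths tend to infinity. A *substream* of $\mathbf B$ is a stream $\mathbf B'$ with $B_n'\subseteq B_{\pi(n)}$, where $\pi$ is computable and $\pi(n)\to\infty$. Let

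$$v(\mathbf B)=\sup_{\mathbf B'}\ \limsup_n\rho(B_n',\infty),\qquad v^*=\inf_{\mathbf B}v(\mathbf B), \tag{3.18}$$

where the supremum is over substreams of $\mathbf B$. These numbers are finite. A substream of a substream is a substream, so passing to a substream cannot increase $v$.

**Step 1: nearly complete reading.** We claim that every stream satisfies

$$\limsup_n\sum_e\mathbb P\bigl(u_e(B_n,\infty)\le\sqrt{|B_n|}\bigr)\le v(\mathbf B). \tag{3.19}$$

Suppose that the left side exceeds a rational $q>0$. The sum at time $\infty$ is the increasing limit of the sums at finite times. By searching, we can therefore compute increasing indices $\pi(n)$ and finite times $s_n$ at which the sum for $B_{\pi(n)}$ exceeds $q$.

Let $a=|B_{\pi(n)}|$. A uniformly random subfamily of $\lfloor a^{1/4}\rfloor$ bundles meets a given set of at most $\sqrt a$ bundles with probability at most $a^{-1/4}$. So some subfamily $B_n'$ of this size has $\rho(B_n',s_n)\ge(1-a^{-1/4})q$, and we can find one by exhaustive search. These subfamilies form a substream. Hence $v(\mathbf B)\ge q$, which proves (3.19).

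**Step 2: deadlines.** Let $\eta>0$ be rational. Call a stream $\mathbf B$ with computable times $s_n$ *$\eta$-tight* if

$$v(\mathbf B)\le v^*+\eta,\qquad \rho(B_n,s_n)\ge v^*-\eta\quad\text{for all }n.$$

Such streams exist. Start from a stream with $v^*\le v\le v^*+\eta$, and fix a rational $q\in(v^*-\eta,v^*)$. Some substream has $\rho(B'_n,\infty)>q$ infinitely often, and a search finds infinitely many such indices together with finite times.

For an $\eta$-tight stream, let $R_{e,n}=\{u_e(B_n,s_n)=0\}$. If $\mathbf B'$ is a substream with index map $\pi$, then $R_{e,\pi(n)}$ implies $u_e(B_n',\infty)=0$. Applying (3.19) to $\mathbf B'$ and subtracting gives

$$\limsup_n\sum_e\mathbb P\Bigl(\bigl\{u_e(B_n',\infty)\le\sqrt{|B_n'|}\bigr\}\setminus R_{e,\pi(n)}\Bigr)\le2\eta. \tag{3.20}$$

**Step 3: tight streams agree.** Write $R_n=(R_{e,n})_e$, and use the distance

$$\delta(R,\tilde R)=\sum_e\mathbb P(R_e\triangle\tilde R_e).$$

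Let $\mathbf B$ and $\tilde{\mathbf B}$ be $\eta$-tight, and possibly equal. We claim that

$$\delta(R_n,\tilde R_{n'})\le11\eta \tag{3.21}$$

whenever $n$ and $n'$ are both large enough and the blocks $B_n$ and $\tilde B_{n'}$ share no position.

Otherwise a search finds indices $a_n,a_n'\ge n$ whose blocks share no position and violate (3.21). Form a block $C_n$ by pairing the bundles of $B_{a_n}$ with those of $\tilde B_{a_n'}$, taking the union of each pair, and discarding unpaired bundles. Then $\mathbf C=(C_n)$ is a stream.

Any substream $\mathbf C'$ induces substreams of both $\mathbf B$ and $\tilde{\mathbf B}$. A strategy that reads all of $C_n'$ reads both induced blocks. Using (3.20) twice therefore gives

$$\limsup_n\rho(C_n',\infty)\le4\eta+\limsup_n\sum_e\mathbb P\bigl(R_{e,a_n}\cap\tilde R_{e,a_n'}\bigr).$$

For any two events, $2\mathbb P(F\cap F')=\mathbb P(F)+\mathbb P(F')-\mathbb P(F\triangle F')$. So the right side is at most

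$$4\eta+(v^*+\eta)-\tfrac{11}2\eta=v^*-\tfrac\eta2.$$

Thus $v(\mathbf C)<v^*$, which contradicts (3.18).

**Step 4: the limit.** For each $h\ge1$, fix a $(1/h)$-tight stream with events $R_n^h$. A fixed block shares no position with sufficiently late blocks of any stream. By (3.21), we can choose $n_h$ so that $\delta(R_{n_h}^h,R_n^h)\le11/h$ for all large $n$.

If $h\le h'$, then both streams are $(1/h)$-tight. The triangle inequality through a late block of each gives

$$\delta\bigl(R_{n_h}^h,R_{n_{h'}}^{h'}\bigr)\le33/h.$$

Each $\mathcal F^e$, modulo null sets, is complete for the distance $\mathbb P(F\triangle F')$. So these tuples converge to a tuple $Q=(Q_e^j)_e$ with $Q_e^j\in\mathcal F^e$, and

$$\limsup_n\delta(R_n^h,Q)\le44/h. \tag{3.22}$$

Given $\epsilon$, choose $h$ with $46/h<\epsilon$, and let $\mathbf B$ be the corresponding stream. By (3.22), and by (3.20) with $\mathbf B'=\mathbf B$, all large $n$ satisfy

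$$\mathbb P\bigl(Q_e^j\setminus R^h_{e,n}\bigr)\le\epsilon,\qquad \mathbb P\Bigl(\bigl\{u_e(B_n,\infty)\le\sqrt{|B_n|}\bigr\}\setminus Q_e^j\Bigr)\le\epsilon.$$

Discard the finitely many earlier blocks. For each $m$, take the first remaining block with more than $m^2$ bundles and least depth at least $m$. Let $Z_m^j$ be the union of its bundles, and let $\theta_m^j$ be its time. The bundles are disjoint, so if at most $m$ positions of $Z_m^j$ are unread, then at most $m$ bundles are incomplete. This gives (3.3) and (3.4). ☐

## 4 Two gamblers for separately rigged machines

When $K\ge3$, each event planted in Section 3 involves several machines at once. If two machines are nonrandom on their own, then the number of gamblers does not grow with $K$.

We use the universal test of Martin-Löf [1966] in the following form. There is a computable family of events $U_{c,s}$ for a single machine. The event $U_{c,s}$ depends on the first $s$ outcomes, increases with $s$, and has probability at most $2^{-c}$. A sequence fails to be Martin-Löf random exactly when, for every $c$, it lies in some $U_{c,s}$.

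The case $K=2$ of the next theorem is the splitting theorem of Merkle et al. [2006], and we use their idea of treating one sequence as a clock for another.

**Theorem 4.1.** *For every $K\ge2$, there are two bandit strategies such that one of them wins whenever at least two of the sequences $X_j=(X_{j,n})_n$ are not Martin-Löf random. No single deterministic bandit strategy has this property.*

*Proof.* Choose $a$ with $2^a\ge K$ and a surjection from $\{-1,1\}^a$ onto $\{2,\dots,K\}$. We divide the depths into rounds, and the first round starts at depth $1$. For a round that starts at depth $d$, let

$$s_j=\min\{s\ge d+a:X_j\in U_{3d,s}\}. \tag{4.1}$$

At least two of the $s_j$ are finite. The *leader* is the least $j$ that minimizes $s_j$, and the next round starts at depth $\min_js_j$. Let $\kappa$ be the image of $(X_{1,d+1},\dots,X_{1,d+a})$ under the surjection.

A gambler joins a round after reading every machine exactly to depth $d$. The first gambler then holds back machine $1$. The second pulls machine $1$ another $a$ times and holds back machine $\kappa$. A gambler who holds back machine $j$ does the following.

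1. Advance the other machines together until reaching the finite depth $s=\min_{j'\ne j}s_{j'}$.
2. Buy a ticket of price $2^{-d-1}$ on $\{X_j\in U_{3d,s}\}$, and pull machine $j$ to depth $s$.
3. Advance all machines to the first depth at or after $s$ at which a round starts, and join that round.

The start of a round can be recognized from the outcomes up to its depth, so these are computable rules. The tickets cost at most $1/2$ in total.

If the held machine is the leader, then the ticket's event occurs. Its conditional probability at purchase was at most $2^d2^{-3d}$, so it pays at least $2^{d-1}$. A gambler who holds back the leader infinitely often therefore wins. If the held machine is not the leader, then the gambler joins the very next round. So it remains to handle the case where, from some point on, both gamblers join every round and the leader is neither $1$ nor $\kappa$.

The first gambler uses the remaining half of the bankroll for this case. At the end of step 1, it knows the least $j'\ne1$ with $s_{j'}=s$, but it has not yet read the outcomes that determine $\kappa$. It spends half of this side account on a ticket for $\{\kappa\ne j'\}$, and returns the proceeds to the account. The account always stays positive.

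In the remaining case, $j'$ is eventually always the leader, so this ticket eventually always pays. Its event has conditional probability at most $1-2^{-a}$. Each late round then multiplies the account by at least $\frac12+\frac12(1-2^{-a})^{-1}>1$, and the first gambler wins.

For the last claim, answer each pull of a given bandit strategy with $-1$ if its stake is positive and with $+1$ otherwise. Its wealth never increases. Complete any machine that is pulled only finitely often with outcomes $+1$. Every $X_j$ is then computable, so none is Martin-Löf random. ☐

Theorem 3.1 gives no rate for the winning strategy, because the depths $d_l$ are chosen noneffectively. It therefore does not affect regret bounds for machines with fixed winning probabilities. We do not know whether one finite team of nonmonotonic strategies can win on every sequence on which some total computable strategy gets rich at a computable rate.

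## References

L. Bienvenu, V. Delle Rose, and T. Steifer. Probabilistic vs deterministic gamblers. arXiv:2112.04460, 2021.

R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

K. Ehlert. Optimal betting for a multi-armed bandit. Manuscript, 2017.

J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

B. Kjos-Hanssen. Base dependence and lowness for Kolmogorov-Loveland randomness. arXiv:2611.39150, 2026.

C. Liu and B. Meng. Separating Kolmogorov-Loveland randomness from Martin-Löf randomness. arXiv:2611.31004, 2026.

P. Martin-Löf. The definition of random sequences. *Information and Control*, 9(6):602–619, 1966.

W. Merkle, J. S. Miller, A. Nies, J. Reimann, and F. Stephan. Kolmogorov-Loveland randomness and stochasticity. *Annals of Pure and Applied Logic*, 138:183–210, 2006.

J. S. Miller and A. Nies. Randomness and computability: open questions. *Bulletin of Symbolic Logic*, 12(3):390–410, 2006.

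An. A. Muchnik, A. L. Semenov, and V. A. Uspensky. Mathematical metaphysics of randomness. *Theoretical Computer Science*, 207(2):263–317, 1998.

T. Petrović. A pair of universal sequence-set betting strategies. arXiv:1210.5968, 2012.

T. Petrović. Betting strategies with bounded splits. arXiv:2212.14279, 2022.

T. Petrović. Kolmogorov-Loveland betting strategies lose the betting game on open sets. Preprint, 2024.
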